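# Weighted Moving Average Charts Are Minimax for Guaranteed Detection of Intermittent Faults with Varying Magnitude under Moment Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted moving average (WMA) control charts are a standard means of detecting intermittent faults (IFs) in autocorrelated data. Their weights have been optimized within the family of such charts, for one window at a time. This paper compares them with every deterministic causal detector.

The requirement is guaranteed detectability over a horizon: on one set of noise paths of probability at least $1-\alpha$, every appearance and disappearance must be reported within $W$ samples, whatever the fault sequence. Active and inactive periods last at least $W$ samples and may be arbitrarily long. An active fault may vary in a closed convex set that excludes zero and is closed under amplification. For zero-mean noise known only through convex moment bounds, we prove that a WMA chart with time-varying weights is exactly minimax on every horizon.

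For weakly stationary noise with a known positive definite spectral density, the smallest detectable magnitude over $n$ decisions is $(2\kappa+o(1))\sqrt{n/\alpha}$ as $n\to\infty$. Constant weights approach this limit. The constant $\kappa$ comes from minimizing an $L^1$ norm of the frequency response, whereas the usual variance criterion minimizes an $L^2$ norm.

For scalar noise whose $r$th moments, $r\ge2$, are bounded by a flat spectrum, equal weights lose a factor of order $\min\{\ln W,\,r/(r-2)\}$ in magnitude for long horizons and small $\alpha$. All nonincreasing weights, including exponential ones, lose at least this order. Finally, for constant faults of unknown direction in weakly stationary noise, a matrix-weighted $T^2$ chart is minimax among deterministic detectors that read only the last $W$ samples.

## 1. Introduction

Multivariate statistical process monitoring (MSPM) detects faults by comparing a statistic of recent measurements with a control limit. Intermittent faults (IFs) are demanding for this approach. They are often small, they vanish without repair, and they return. A monitor must therefore report each appearance before the fault vanishes, and each disappearance before it returns [1].

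Smoothing is the usual remedy for small magnitudes. Moving average (MA) and exponentially weighted MA charts were analyzed for independent data in [2]. Zhao et al. [3] treated autocorrelated stationary data. They defined guaranteed detectability of IFs and chose the weights of a weighted MA (WMA) $T^2$ chart to maximize the signal-to-noise ratio of one window. They showed that this gives equal weights for independent data. For non-Gaussian weakly stationary data, they justified the same weights by the change in the mean of the statistic.

Unknown noise distributions have also been studied directly. Distributionally robust fault detection [4–6] bounds the false alarm probability of one decision based on a linear residual. The minimax probability machine [7] finds the best linear classifier given two moments. Affine tests are optimal or nearly optimal for convex hypotheses in Gaussian and related models [8], and have been used for nearly optimal change detection [9]. Minimax robust detection of a single change in independent data was treated in [10].

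Two questions remain. The first is whether a WMA chart is the right structure at all, since median filters, run rules, hysteresis and detectors with long memory are also available. The second is which weights are best when every decision over a horizon must be correct and the noise is only weakly stationary.

This paper answers both questions for IFs whose magnitude may vary while they are active and whose durations have no upper bound. The criterion is guaranteed detectability, and detectors are deterministic unless otherwise stated. The contributions are the following.

1) For every zero-mean noise class given by convex moment bounds, and every horizon, a WMA chart with time-varying weights achieves whatever any causal detector achieves (Theorem 1).

2) Under stationary moment bounds of order $r\ge2$, necessary and sufficient detectability conditions are given. They match exactly for $r=2$, and as $\alpha\to0$ for $r>2$. Constant weights suffice for long horizons (Theorems 2 and 3).

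3) For weakly stationary noise and long horizons, the optimal weights solve an explicit convex $L^1$ problem (Theorems 4 and 5).

4) For scalar noise and a flat spectrum, the loss of equal weights is determined up to absolute constants for all $W$ and $r$. Exponential weights lose at least this order (Theorem 6).

5) For the constant faults of [3] with unknown direction, and weakly stationary noise, a matrix-weighted $T^2$ chart is minimax among detectors that read only the current window (Theorem 7).

Several ingredients are classical. Lemma 1 uses the duality behind generalized Chebyshev inequalities [11]; multivariate and process versions of these inequalities appear in [12, 13]. Obtaining a linear rule by separation is the idea of Smolyak's lemma in optimal recovery [14]. The quantity in Theorem 2 is an $r$-summing norm in the sense of Pietsch [15]. The square-root factorization in Theorem 4 is also used in private filtering [16]. The logarithm in Theorem 6 is of Rademacher–Menshov type, and its absence for partial sums with more than two moments is known [17].

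Section 2 introduces the noise classes and the chart. Section 3 proves the minimax theorem, and Section 4 determines the weights. Section 5 treats constant faults and known noise laws. Examples and conclusions follow in Sections 6 and 7.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ is the $\ell^r$ norm, and $r'=r/(r-1)$. We write $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. For a sequence $a$ in $\mathbb R^p$, we put $(a*x)_k=\sum_j a_j^Tx_{k-j}$ and $A(\omega)=\sum_j a_je^{ij\omega}$. The conjugate transpose of $A$ is $A^H$. Samples are observed at times $1,\dots,N$, and decisions are made at the $n=N-W+1$ times $W,\dots,N$. The window at time $k$ is $\{k-W+1,\dots,k\}$. The level $\alpha$ lies in $(0,1)$.

## 2. Methodology

The measurements are $Y_k=X_k+u_k\in\mathbb R^p$, where $X$ is the centered normal fluctuation, called the noise, and $u$ is the fault.

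### 2.1. Preliminaries

**Definition 1.** Let $\mathcal G$ be a nonempty family of convex functions $\varphi:\mathbb R^{pN}\to[0,\infty)$ with $\varphi(0)=0$ and $\sup_{\varphi\in\mathcal G}\varphi(x)<\infty$ for each $x$. Its **moment class** consists of all laws of $(X_1,\dots,X_N)$ with zero mean and $\mathbb E\varphi(X)\le1$ for every $\varphi\in\mathcal G$. An **acceptance region** is a Borel set with probability at least $1-\alpha$ under every law in the class.

Bounds on covariances, higher absolute moments and moment generating functions have this form, and they may be combined. No stationarity or symmetry is required.

Let $\overline{\mathcal G}$ be the closed convex hull of $\mathcal G$ under locally uniform convergence. A pointwise bounded family of convex functions is locally equi-Lipschitz, so $\overline{\mathcal G}$ is compact. By Fatou's lemma, $\mathbb E\varphi(X)\le1$ also holds for $\varphi\in\overline{\mathcal G}$.

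**Lemma 1.** *Let $\mathcal A$ be an acceptance region of a moment class. There are $\varphi\in\overline{\mathcal G}$, $\lambda\in[0,\alpha]$ and a linear form $\ell$ such that*
$$
\psi\triangleq\lambda(\varphi-1)+\ell+\alpha\ \ge\ \mathbf 1_{\mathcal A^c}. \tag{1}
$$
*Consequently $K=\{\psi<1\}$ is an open convex acceptance region contained in $\mathcal A$.*

**Proof.** Let $\mathcal Q$ be the convex set of finitely supported zero-mean laws. Put $J(Q)=\max_{\varphi\in\overline{\mathcal G}}\mathbb E_Q\varphi$. This function is finite and convex, and it vanishes at the point mass at zero. Moreover, $J(Q)\le1$ implies $Q(\mathcal A^c)\le\alpha$. Slater's condition thus gives a multiplier $\lambda\ge0$ with
$$
\sup_{Q\in\mathcal Q}\ \min_{\varphi\in\overline{\mathcal G}}\ \big[Q(\mathcal A^c)-\lambda(\mathbb E_Q\varphi-1)\big]\le\alpha .
$$
The bracket is affine in each argument and continuous on the compact convex set $\overline{\mathcal G}$. The minimax theorem [18] therefore allows the supremum and minimum to be exchanged. Hence there is one $\varphi$ for which
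$$
h=\mathbf 1_{\mathcal A^c}-\lambda(\varphi-1)-\alpha
$$
satisfies $\mathbb E_Qh\le0$ for all $Q\in\mathcal Q$.

Let $H(x)$ be the supremum of $\mathbb E_Qh$ over finitely supported laws with mean $x$. Then $H$ is concave, $H\ge h$ and $H(0)\le0$. It is finite, because $H(x)+H(-x)\le2H(0)$. A supergradient at zero gives a linear form $\ell\ge H\ge h$, which is (1). Evaluating (1) at zero gives $\lambda\le\alpha$.

The set $K$ is open and convex, and (1) shows that $K\subset\mathcal A$. Since $\psi\ge0$, every law in the class satisfies $\mathbb P(X\notin K)\le\mathbb E\psi(X)\le\alpha$. ∎

The next assumption applies whenever a spectral density is mentioned.

**Assumption 1.** $\Phi$ is the spectral density of a real weakly stationary process, with autocovariance $R_l=\langle e^{il\omega}\Phi\rangle$, and $\Phi(\omega)$ is positive definite almost everywhere.

Put $\sigma(a)^2=\langle A^H\Phi A\rangle$, and let $\Gamma\succ0$ be the corresponding covariance matrix of $N$ consecutive samples. For $2\le r<\infty$, let $\mathcal P_r$ consist of the zero-mean processes on $\mathbb Z$ such that
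$$
\mathbb E|(b*X)_k|^r\le\sigma(b)^r\quad\text{for all }k\text{ and all finitely supported }b. \tag{2}
$$
A constant factor on the right, such as a kurtosis bound, can be absorbed into $\Phi$. Define
$$
\rho=\alpha^{-1/2}\ \text{ if }r=2,\qquad \rho=\alpha^{-1/r}-1\ \text{ if }r>2 .
$$

**Lemma 2.**

*(a) The laws of $(X_1,\dots,X_N)$ for $X\in\mathcal P_r$ form the moment class generated by the functions $|b^Tx|^r$ with $b^T\Gamma b=1$.*

*(b) The class $\mathcal P_2$ has the same acceptance regions as the class of zero-mean weakly stationary processes with spectral density exactly $\Phi$.*

*(c) For $\mathcal P_r$, the set $K$ of Lemma 1 contains a translate of $\{\|x\|_\nu<\rho\}$. Here $\|x\|_\nu^r=\int|b^Tx|^r\,d\nu(b)$ for a probability measure $\nu$ on $\{b^T\Gamma b=1\}$. In particular, $\mathbb E\|X\|_\nu^r\le1$.*

**Proof.** (a) One inclusion is immediate. For the other, take a law in the moment class. Define each remaining $X_t$ by applying to $X_1,\dots,X_N$ the best linear predictor computed from $\Phi$. Every $(b*X)_k$ is then a linear form in these samples whose variance under $\Gamma$ is at most $\sigma(b)^2$. This gives (2).

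(b) Let $X\in\mathcal P_2$ have covariance kernel $C$, so that $C\preceq R$. With probability $\epsilon$, replace $X$ by a centered Gaussian process with kernel $(R-(1-\epsilon)C)/\epsilon$. The mixture has autocovariance $R$, and it gives each set at least $1-\epsilon$ times its former probability. Let $\epsilon\to0$.

(c) Every element of $\overline{\mathcal G}$ has the form $\|\cdot\|_\nu^r$. If $r=2$, the nonnegative quadratic $\psi$ attains its minimum at some $x_0$. Then
$$
\psi(x_0+x)\le\alpha-\lambda+\lambda\|x\|_\nu^2<1\qquad\text{for }\|x\|_\nu^2<1/\alpha .
$$
If $r>2$, the inequality $\psi(-x)\ge0$ gives $\ell(x)\le\alpha$ whenever $\|x\|_\nu\le1$. Thus $\ell(x)\le\alpha\|x\|_\nu$ for all $x$, and
$$
\psi(x)\le\alpha\big(\|x\|_\nu^r+\|x\|_\nu+1\big)\le\alpha(1+\|x\|_\nu)^r .
$$
The last expression is below one when $\|x\|_\nu<\rho$. ∎

### 2.2. Weighted moving average control chart

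A WMA chart has weights $a^{(k)}_j\in\mathbb R^p$, $0\le j<k$, and centers $c_k\in\mathbb R$. For a design magnitude $f>0$, it alarms at time $k$ if
$$
\big((a^{(k)}*Y)_k-c_k\big)^2\ge f^2/4 . \tag{3}
$$
This is a $T^2$ chart with one degree of freedom. Its weights and centers are fixed before any data are seen.

## 3. Detectability analysis

### 3.1. Guaranteed detectability

**Assumption 2.** The fault set $F\subset\mathbb R^p$ is nonempty, closed and convex, with $0\notin F$ and $tF\subset F$ for all $t\ge1$.

The main example is $F=\{t\xi:t\ge1\}$, a known direction with a lower bound on the magnitude. A convex cone of directions, cut off by a lower bound on one component, is another. The set $V=F-F$ is convex, symmetric and closed under amplification, so it is a subspace. It contains $F$ and hence equals the span of $F$.

An **IF sequence of magnitude $f$** consists of alternating active and inactive periods. Each lasts at least $W$ samples, with no upper bound. In an inactive period $u_k=0$. In an active period, either $u_k\in fF$ throughout or $u_k\in-fF$ throughout.

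A **detector** is any sequence of Borel functions of $(Y_1,\dots,Y_k)$, $W\le k\le N$, with values "alarm" and "no alarm".

**Definition 2.** A detector is **correct at** a noise path $x$ if the following holds for every IF sequence $u$ and every decision time, with $Y=x+u$. It alarms when the whole window is active, and it does not alarm when the whole window is inactive.

**Definition 3.** The IFs are **guaranteed detectable** (G-detectable) by a detector if it is correct at every point of some acceptance region. The infimum of the magnitudes $f$ for which some detector achieves this is denoted by $f^*$.

**Remark 1.** As in [3], the guarantee covers every noise value in an acceptance region. Here the region is a set of paths, so $\alpha$ bounds the probability of any error during the horizon. A period may end at any time after its $W$th sample. Definition 2 is therefore what a causal detector must satisfy to be right at the last sample of every period. The model in [3] keeps each fault constant while it is active, and Section 5.1 returns to that case.

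Call a finitely supported weight $a=(a_0,a_1,\dots)$ **admissible** if
$$
a_j\perp V\ \text{ for } j\ge W,\qquad \gamma(a)\triangleq\sum_{j=0}^{W-1}\inf_{u\in F}a_j^Tu\ge1 . \tag{4}
$$
The admissible weights form a convex set. It contains a weight supported on the window, since $F$ can be strictly separated from zero.

Older samples enter only through components that no fault can reach. If $V=\mathbb R^p$, they do not enter at all. For $p=1$ and $F=[1,\infty)$, the admissible weights with $\gamma(a)=1$ are the probability vectors of length $W$.

### 3.2. Detectability conditions

**Lemma 3.** *With admissible weights, chart (3) is correct at every $x$ satisfying $|(a^{(k)}*x)_k-c_k|<f/2$ for all $k$.*

**Proof.** By (4), the fault contributes zero when the window is inactive. It contributes at least $f$ in absolute value when the window is active. ∎

Define the convex set
$$
\mathcal D_k=\{d\in\mathbb R^{pN}:\ d_t\in V\text{ for }t\le k-W,\quad d_t\in fF\text{ for }k-W<t\le k\}.
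$$
The coordinates after time $k$ are unrestricted.

**Lemma 4.** *If a detector is correct at $x$ and at $x'$, then $x'-x\notin\mathcal D_k$ for every decision time $k$.*

**Proof.** Suppose $d=x'-x\in\mathcal D_k$. For $t\le k-W$, write $d_t=u_t-u'_t$ with $u_t,u'_t\in fF$. On the window, put $u_t=d_t$ and $u'_t=0$.

These histories extend to IF sequences: $u$ is active throughout the horizon, while $u'$ disappears after time $k-W$. The observations $x+u$ and $x'+u'$ agree up to time $k$. The detector must alarm on the first and not on the second, a contradiction. ∎

**Theorem 1.** *Under Assumption 2, consider any moment class and any $N\ge W$. If the IFs of magnitude $f$ are G-detectable by some detector, then they are G-detectable, at the same level $\alpha$, by a WMA chart (3) with admissible weights.*

**Proof.** By Lemma 1, the detector is correct on an open convex acceptance region $K$. Fix $k$. By Lemma 4, the open convex set $K-K$ is disjoint from $\mathcal D_k$. Hence there are a nonzero linear form $\ell_k$ and a number $s$ with
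$$
\ell_k(z)<s\le\ell_k(d)\qquad(z\in K-K,\ d\in\mathcal D_k).
$$
Since $0\in K-K$, we have $s>0$. Rescale so that $s=f$.

The form $\ell_k$ is bounded below on $\mathcal D_k$. Its coefficients after time $k$ therefore vanish, and those before the window are orthogonal to $V$. Thus $\ell_k(x)=(a^{(k)}*x)_k$, and
$$
f\gamma(a^{(k)})=\inf_{d\in\mathcal D_k}\ell_k(d)\ge f .
$$
So $a^{(k)}$ is admissible.

Finally, $\ell_k(K)$ is an open interval of length at most $f$. Let $c_k$ be its midpoint. By Lemma 3, the resulting chart is correct on $K$. ∎

**Remark 2.** One set $K$ serves all decision times, so no union bound is involved and nothing is lost. The theorem concerns the worst law in a moment class. It does not assert optimality for one fully known law.

For admissible weights $a^{(W)},\dots,a^{(N)}$, define
$$
\Pi=\sup_{X\in\mathcal P_r}\Big(\mathbb E\max_{W\le k\le N}|(a^{(k)}*X)_k|^r\Big)^{1/r},
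$$
and let $\Pi^*$ be its infimum over these weights.

**Theorem 2.** *Under Assumptions 1 and 2, the class $\mathcal P_r$ satisfies*
$$
2\rho\,\Pi^*\le f^*\le2\alpha^{-1/r}\Pi^* . \tag{5}
$$
*In particular, $f^*=2\Pi^*/\sqrt\alpha$ for weakly stationary noise with spectral density $\Phi$.*

**Proof.** The upper bound follows from Markov's inequality and Lemma 3 with $c_k=0$.

For the lower bound, take $K$ and $\ell_k$ from the proof of Theorem 1. By Lemma 2(c), $K$ contains $x_0\pm x$ whenever $\|x\|_\nu<\rho$. Since $\ell_k(K)$ has length at most $f$,
$$
\max_k|\ell_k(x)|\le\frac f{2\rho}\|x\|_\nu\qquad\text{for all }x. \tag{6}
$$
Taking $r$th moments gives $\Pi\le f/(2\rho)$. The last statement follows from Lemma 2(b). ∎

## 4. Determination of the weight

### 4.1. Problem formulation and main results

For a finitely supported weight $a$, put
$$
M_n(a)=\sup_{X\in\mathcal P_r}\mathbb E\max_{1\le k\le n}|(a*X)_k|^r .
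$$
The class $\mathcal P_r$ is shift invariant, so $M_n(a)$ is subadditive in $n$. We may therefore define
$$
\kappa_r(a)^r=\lim_{n\to\infty}\frac{M_n(a)}n=\inf_n\frac{M_n(a)}n . \tag{7}
$$
By Minkowski's inequality, $\kappa_r$ is a seminorm. It is unchanged when $a$ is delayed.

**Problem 1.** Minimize $\kappa_r(a)$ over admissible $a$. Denote the infimum by $\kappa_r^*$.

To compare given weights, let $a$ be supported on the window with $\gamma(a)=1$. Let $f(a)$ be the infimum of the magnitudes that are G-detectable by detectors whose decision at time $k$ uses only $(a*Y)_k$.

**Theorem 3.** *Under Assumptions 1 and 2, the class $\mathcal P_r$ satisfies*
$$
2\rho\,n^{1/r}\kappa_r^*\le f^*\le2(n/\alpha)^{1/r}\big(\kappa_r^*+o(1)\big), \tag{8}
$$
*where $o(1)\to0$ as $n\to\infty$, uniformly in $\alpha$. The upper bound is approached by weights that are constant after a start-up period. The same bounds hold for $f(a)$, with $\kappa_r(a)$ in place of $\kappa_r^*$.*

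**Proof.** Take admissible $a^{(W)},\dots,a^{(N)}$ and extend them periodically in $k$ with period $n$. For a fixed $s$, apply $a^{(k+s)}$ at time $k$. Any $m$ consecutive times meet at most $m/n+2$ periods, each of which is a translate of the original chart. Hence
$$
\mathbb E\max_{1\le k\le m}|(a^{(k+s)}*X)_k|^r\le(m/n+2)\,\Pi^r .
$$
Averaging over $s=1,\dots,n$ produces the constant admissible weight $\bar a=n^{-1}\sum_{k=W}^N a^{(k)}$. Minkowski's inequality gives $M_m(\bar a)\le(m/n+2)\Pi^r$. Letting $m\to\infty$ yields $\Pi\ge n^{1/r}\kappa_r^*$.

Conversely, fix an admissible $a$. Use it as soon as enough samples are available, and use a fixed admissible window weight before that. Then $\Pi^r\le M_n(a)+O(1)$. Now (8) follows from (5) and (7).

The upper bound on $f(a)$ is again Markov's inequality. For the lower bound, let a detector that uses only $\ell_k(Y)=(a*Y)_k$ be correct on the set $K$ of Lemma 1. By Assumption 2, the values $\ell_k(u)$ of active windows include $(f,\infty)$. So $\ell_k(K)$ has length at most $f$, since otherwise an active and an inactive window would give the same statistic. Thus (6) holds, and
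$$
n\kappa_r(a)^r\le M_n(a)\le(f/2\rho)^r.\qquad∎
$$

The next lemma bounds $\kappa_r$ from both sides.

**Lemma 5.**

*(a) If $a$ is the convolution of a finitely supported scalar sequence $v$ with an absolutely summable sequence $w$, then $\kappa_r(a)\le\|v\|_{r'}\,\sigma(w)$.*

*(b) If a sequence $g$ satisfies $\|b*g\|_r\le C_g\,\sigma(b)$ for all finitely supported $b$, then $\kappa_r(a)\ge|(a*g)_k|/C_g$ for every $k$.*

**Proof.** (a) Put $z=w*X$. Passing to the limit in (2) gives $\mathbb E|z_t|^r\le\sigma(w)^r$. If $v$ has length $L$, Hölder's inequality gives
$$
\max_{1\le k\le n}|(v*z)_k|^r\le\|v\|_{r'}^r\sum_t|z_t|^r ,
$$
where the sum has $n+L-1$ terms. Take expectations and divide by $n$.

(b) Translate $g$ so that $k=0$. Let $J$ be uniform on $\{1,\dots,n\}$, and let $\eta$ be an independent fair sign. The process $X_t=\eta\,n^{1/r}g_{t-J}/C_g$ satisfies (2). Its output at time $J$ has absolute value $n^{1/r}|(a*g)_0|/C_g$. ∎

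**Theorem 4.** *Under Assumption 1, every finitely supported weight satisfies*
$$
\kappa_2(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{A(\omega)^H\Phi(\omega)A(\omega)}\,d\omega . \tag{9}
$$
*If Assumption 2 also holds, then for weakly stationary noise with spectral density $\Phi$,*
$$
\lim_{n\to\infty}\sqrt{\alpha/n}\;f^*=2\inf_{a\ \mathrm{admissible}}\big\langle\sqrt{A^H\Phi A}\big\rangle . \tag{10}
$$

**Proof.** Assume $a\ne0$. Put $\phi=A^H\Phi A$, which is positive almost everywhere, and $\kappa=\langle\sqrt\phi\rangle$. Define
$$
G=\Phi A/\sqrt\phi,\qquad g_t=\langle e^{it\omega}G\rangle . \tag{11}
$$
The sequence $g$ is real, and the Cauchy–Schwarz inequality gives $GG^H\preceq\Phi$. By Parseval's identity, $\|b*g\|_2\le\sigma(b)$. Also $(a*g)_0=\langle A^HG\rangle=\kappa$. Lemma 5(b) gives $\kappa_2(a)\ge\kappa$.

For the reverse inequality, let $P_m$ be $\epsilon>0$ plus the $m$th Fejér mean of $\sqrt\phi$. By the Fejér–Riesz theorem, $P_m=|\hat v|^2$, where $\hat v$ is the frequency response of a finite real sequence $v$. Since $\hat v$ has no zero, $A/\hat v$ has absolutely summable coefficients $w$. We have $\|v\|_2^2=\kappa+\epsilon$.

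Fejér means converge almost everywhere, so dominated convergence gives
$$
\sigma(w)^2=\langle\phi/P_m\rangle\longrightarrow\big\langle\phi/(\sqrt\phi+\epsilon)\big\rangle\le\kappa .
$$
Lemma 5(a) yields $\kappa_2(a)^2\le(\kappa+\epsilon)\kappa$. Letting $\epsilon\to0$ proves (9). Equation (10) follows from Theorem 3 and Lemma 2(b). ∎

**Remark 3.** The criterion of [3] amounts to minimizing $\sigma(a)$, the $L^2$ norm of $\Phi^{1/2}A$, over weights that are scalar multiples of one vector and have unit fault gain. Equation (9) is the $L^1$ norm of the same function.

The variance criterion is recovered for light tails. Let $V=\mathbb R^p$, and consider the moment class defined by $\mathbb Ee^{b^TX}\le e^{b^T\Gamma b/2}$ for all $b$. For fixed $N$ and $\alpha\to0$,
$$
f^*\sim2\sqrt{2\ln(1/\alpha)}\ \min_{a\ \mathrm{admissible}}\sigma(a).
$$
The upper bound follows from Chernoff's inequality and a union bound. The lower bound follows from the proof of Theorem 1, since the class contains the Gaussian law with covariance $\Gamma$.

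### 4.2. Existence and symmetry of the optimal weight

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $r=2$ and $V=\mathbb R^p$. Then Problem 1 has a solution. An admissible $a$ with $\gamma(a)=1$ is a solution if and only if the sequence (11) satisfies*
$$
g_{-j}\in\kappa_2(a)F,\qquad j=0,\dots,W-1 . \tag{12}
$$
*If $p=1$, some solution satisfies $a_j=a_{W-1-j}$.*

**Proof.** The admissible weights form a nonempty closed subset of $\mathbb R^{pW}$, on which (9) is a norm. So a minimizer exists, and scaling shows that it has $\gamma(a)=1$. Write $\kappa=\kappa_2(a)$.

If (12) holds, Lemma 5(b) gives $\kappa_2(b)\ge(b*g)_0\ge\kappa\gamma(b)\ge\kappa$ for every admissible $b$.

Conversely, let $a$ be optimal. Differentiating (9) under the integral gives $\partial\kappa_2/\partial a_j=g_{-j}$. First-order optimality and scaling show that
$$
(b*g)_0\ge\kappa\gamma(b)\qquad\text{for every window weight with }\gamma(b)>0. \tag{13}
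$$
Suppose $g_{-j}/\kappa\notin F$. There is a vector $c$ with $c^Tg_{-j}/\kappa<s\triangleq\inf_{u\in F}c^Tu$. Since $s$ is finite and $F$ is closed under amplification, $s\ge0$. Obtain $b$ by adding $c$ to $a_j$. Then $\gamma(b)\ge1+s$, while $(b*g)_0<\kappa(1+s)$. This contradicts (13).

For $p=1$, reversing the weights preserves admissibility and $|A|$. By convexity, the average of a solution and its reversal is a solution. ∎

### 4.3. Equal and exponential weights for a flat spectrum

Let $p=1$, $F=[1,\infty)$, $\Phi\equiv1$ and $W\ge2$. Put
$$
\delta=\tfrac12-\tfrac1r,\qquad\Lambda=\min\{\ln W,\,1/\delta\},
$$
with $1/0=\infty$. Let $e_m$ denote $m$ equal weights with sum one. Two known inequalities are used.

First, there is an absolute constant $C_1$ such that every finitely supported sequence $x$, with frequency response $\hat x$, satisfies
$$
\|x\|_r\le C_1\big\langle|\omega|^{2\delta}|\hat x|^2\big\rangle^{1/2},\qquad2\le r\le4 . \tag{14}
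$$
For $r=4$, this is the Sobolev embedding for the band-limited interpolant of $x$, combined with the Plancherel–Pólya inequality. For $r=2$ it is Parseval's identity. Interpolation with change of measure [19] gives the remaining cases with a uniform constant.

Second, every integrable entire function $\chi$ of exponential type at most $\pi$ satisfies
$$
|\chi(0)|\le\mathscr C\int_{\mathbb R}|\chi|,\qquad\mathscr C\le0.5409288220 . \tag{15}
$$
This is due to Hörmander and Bernhardsson [20]; see also [21].

**Theorem 6.** *In this setting, the following hold for $2\le r<\infty$, with absolute constants $c,C>0$.*

*(a) $W^{\delta-1}\le\kappa_r^*\le2W^{\delta-1}$. The triangular weight $e_m*e_m$, with $m=\lceil W/2\rceil$, satisfies the upper bound.*

*(b) Every weight $a_0\ge\dots\ge a_{W-1}\ge0$ with sum one satisfies $\kappa_r(a)\ge c\Lambda\kappa_r^*$. Equal weights satisfy $\kappa_r(e_W)\le C\Lambda\kappa_r^*$.*

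*(c) $(W+1)\kappa_2^*\ge1/\mathscr C>1.8486$. For the parabolic weight $a_j\propto(j+1)(W-j)$ with sum one,*
$$
\lim_{W\to\infty}(W+1)\kappa_2(a)=\int_{\mathbb R}\frac{3\,|\sin\pi x-\pi x\cos\pi x|}{|\pi x|^3}\,dx . \tag{16}
$$

**Proof.** (a) Let $g$ be the indicator of a window. Young's inequality gives
$$
\|b*g\|_r\le W^{1-\delta}\|b\|_2 , \tag{17}
$$
and Lemma 5(b) gives the lower bound. The weight $e_m*e_m$ has length $2m-1\le W$. Lemma 5(a) gives
$$
\kappa_r(e_m*e_m)\le m^{-1/r}m^{-1/2}=m^{\delta-1}, \tag{18}
$$
which is at most $2W^{\delta-1}$.

(b) If $r\ge4$, then $\Lambda\le4$ and the lower bound is immediate. For $r\le4$, let $g_t=\operatorname{sgn}(t)|t|^{\delta-1}$ for $1\le|t|\le W$, and let $g_t=0$ otherwise. For $0<\omega\le\pi$,
$$
\Big|\sum_{t=1}^Wt^{\delta-1}\sin t\omega\Big|\le(1+\pi)\,\omega^{-\delta}.
$$
Indeed, the terms with $t\le1/\omega$ contribute at most $\omega^{-\delta}$, because $|\sin t\omega|\le t\omega$. By Abel summation, the others contribute at most $\omega^{1-\delta}/\sin(\omega/2)$.

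Inequality (14) now shows that Lemma 5(b) applies with $C_g=2(1+\pi)C_1$. Using it at $k=-1$, and then Chebyshev's sum inequality, we obtain
$$
C_g\kappa_r(a)\ge\sum_{j=0}^{W-1}a_j(j+1)^{\delta-1}\ge\frac1W\int_1^Wt^{\delta-1}dt\ge(1-e^{-1})\,\Lambda W^{\delta-1}.
$$
Together with (a), this proves the lower bound.

For the upper bound, identify weights with polynomials in the delay $z$. Then
$$
e_W\,(e_m-e_{2m})=\frac m{2W}(1-z^W)\,e_m^2 .
$$
Since (18) holds for every $m$, this weight has $\kappa_r\le m^\delta/W$. Put $I=\lceil\log_2W\rceil$ and telescope:
$$
e_W=e_We_{2^I}+\sum_{i=0}^{I-1}e_W\,(e_{2^i}-e_{2^{i+1}}).
$$
Lemma 5(a) bounds the first term by $W^{\delta-1}$. Therefore
$$
\kappa_r(e_W)\le W^{\delta-1}\Big(1+\sum_{l=0}^{I-1}2^{-l\delta}\Big)\le C\Lambda W^{\delta-1}.
$$

(c) For a weight with sum one, put $t=x/(W+1)$ and
$$
\chi(x)=e^{-i\pi(W-1)t}A(2\pi t)\Big(\frac{\sin\pi t}{\pi t}\Big)^2 .
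$$
This function has type at most $\pi$, and $\chi(0)=1$. The integer translates in $t$ of the last factor sum to one. Hence $\int|\chi|=(W+1)\kappa_2(a)$ by (9), and (15) gives the lower bound.

For the parabolic weight, Riemann sums show that $|A(2\pi x/(W+1))|$ converges to the integrand in (16). The second differences of $a$ have $\ell^1$ norm $O(W^{-2})$. So this function is $O(\min\{1,x^{-2}\})$ on $|x|\le(W+1)/2$, and dominated convergence applies. ∎

**Remark 4.** The numerical evaluation reported in [21] places the integral (16) within $0.2\%$ of $1/\mathscr C$. Parabolic weights are thus very nearly minimax for uncorrelated noise, long windows and long horizons. By (b), equal and exponential weights lose an unbounded factor in the same setting. The pulse used in the proof exploits the jump of these weights at the newest sample.

## 5. Extensions to constant faults and known noise laws

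### 5.1. Faults that are constant while active

Now let each active period carry one constant fault vector, as in [3]. The vector lies in an arbitrary set $F_0\subset\mathbb R^p\setminus\{0\}$, which need not be convex. For example, $F_0=\{|u|\ge f\}$ describes a completely unknown direction.

**Theorem 7.** *Consider weakly stationary noise under Assumption 1. Suppose these faults are G-detectable by a detector that reads only the last $W$ samples. Then there are matrices $B_{k,j}\in\mathbb R^{p\times p}$ such that they are G-detectable by the chart that alarms when*
$$
T_k^2=\Big|\sum_{j=0}^{W-1}B_{k,j}Y_{k-j}\Big|^2\ge1/\alpha .
$$

**Proof.** Take $K$ and $\nu$ from Lemmas 1 and 2, and write $\|x\|_\nu=|Sx|$ for a matrix $S$. A path $d$ that equals one vector of $F_0$ throughout the window cannot lie in $K-K$. Otherwise an active and an inactive window would contain the same data. Hence $|Sd|\ge2\rho$ for every such path.

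Let $E_k$ be the space of paths that are constant on the window, and let $Z_k\subset E_k$ consist of those that vanish there. Let $P_k$ be the orthogonal projection onto the orthogonal complement of $SZ_k$ in $SE_k$. This complement has dimension at most $p$, and $P_kS$ annihilates $Z_k$. Thus $|P_kSY|^2$ has the stated form.

We have $|P_kSx|\le\|x\|_\nu$ for all $x$. For a path $d$ as above,
$$
|P_kSd|=\min_{z\in Z_k}|S(d+z)|\ge2\rho .
$$
Since $\rho^2=1/\alpha$, the chart is correct on $\{\|x\|_\nu<\rho\}$. By Markov's inequality, this set is an acceptance region. ∎

Exact optimality is not claimed for constant faults and unrestricted memory. For a flat spectrum, however, the possible gain is bounded.

**Proposition 1.** *Let $p=1$, $\Phi\equiv1$ and $F_0=\{|u|\ge f\}$, with noise class $\mathcal P_r$. G-detectability by any detector requires $f\ge2\rho\,n^{1/r}W^{\delta-1}$. The triangular chart is therefore within a factor two of every detector as $n\to\infty$ and $\alpha\to0$.*

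**Proof.** Let $d^{(k)}$ equal $f$ on the window at time $k$ and zero elsewhere. This is itself a fault sequence, so $d^{(k)}\notin K-K$. Lemma 2(c) and (17) give
$$
n(2\rho)^r\le\sum_k\|d^{(k)}\|_\nu^r\le\big(fW^{1-\delta}\big)^r .
$$
The comparison follows from Theorems 3 and 6(a). ∎

### 5.2. A strictly stationary noise with known law

We return to the faults of Section 3.1. Up to a factor $\sqrt2$ for small $\alpha$, the limit (10) is already forced by one ergodic process.

**Theorem 8.** *Let Assumptions 1 and 2 hold with $V=\mathbb R^p$. For $f>0$, put $\theta=(2\kappa_2^*/f)^2$. There is a strictly stationary ergodic zero-mean process with spectral density $\Phi$ and the following property. For every horizon and every detector, each Borel set on which the detector is correct has probability at most $(1+e^{-n\theta})/2$.*

**Proof.** Take $g$ and $G$ from (11) for an optimal weight, and put $h=fg/(2\kappa_2^*)$. At each time $s\in\mathbb Z$, place an independent Poisson number, with mean $\theta$, of pulses $\pm h_{\,\cdot-s}$ with independent fair signs. Their sum converges in mean square and has spectral density $GG^H$.

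Add an independent Gaussian process with density $\Phi-GG^H$. The result has density $\Phi$. It is a shift-equivariant function of an independent and identically distributed sequence, so it is stationary and ergodic.

With probability $1-e^{-n\theta}$, some pulse is placed at a decision time. Let $s$ be the first such time, and condition on everything except the sign of the first pulse there. By (12), the two possible paths differ by an element of $\mathcal D_s$. By Lemma 4, the detector is correct at no more than one of them. ∎

**Remark 5.** For $\alpha<1/2$, this process forces
$$
f\ge2\kappa_2^*\sqrt{n\big/\ln\tfrac1{1-2\alpha}} .
$$
The process does not depend on the detector. The bound therefore also applies to randomized detectors, and to detectors that know the noise law exactly. In particular, empirical or kernel estimates of the control limit cannot avoid it.

## 6. Examples

Both examples are calculated from (9), with $p=1$ and $F=[1,\infty)$.

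### 6.1. Uncorrelated noise

For long horizons, a weight $a$ requires a magnitude of about $2\kappa_2(a)\sqrt{n/\alpha}$. For equal weights, $W\kappa_2$ is the Lebesgue constant of the Dirichlet kernel, which is $(4/\pi^2)\ln W+O(1)$. For triangular weights and odd $W$, it is $2W/(W+1)$.

The table gives rounded values of $W\kappa_2$. Its last row is the corresponding value $\sqrt W$ certified by applying Chebyshev's inequality to each equally weighted window and taking a union bound.

| | $W=9$ | $W=99$ | $W=999$ |
|---|---|---|---|
| Lower bound for all detectors | 1.66 | 1.83 | 1.85 |
| Triangular weights | 1.80 | 1.98 | 2.00 |
| Equal weights | 1.88 | 2.85 | 3.79 |
| Window-by-window bound | 3.00 | 9.95 | 31.61 |

Equal weights lose little for short windows. The window-by-window analysis overstates the necessary magnitude by a factor of order $\sqrt W$.

### 6.2. Autocorrelated noise with a short window

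Let $W=3$. Let $\Phi$ be the constant $\epsilon^3$ plus two components of unit variance. One is uniform on $\big||\omega|-\pi/2\big|\le\epsilon$, and the other is uniform on $\pi-|\omega|\le\epsilon^3$.

The minimum-variance weight, which is the choice of [3], has the form $(t,1-2t,t)$. As $\epsilon\to0$, the variance tends to $(1-2t)^2+(1-4t)^2$, so $t\to0.3$ and $|A(\pi/2)|\to0.4$. For this weight, (9) is at least a constant times $\epsilon^{1/2}$.

The weight $(1/2,0,1/2)$ has $|A(\omega)|=|\cos\omega|$, and (9) is $O(\epsilon^{3/2})$. Thus, for long horizons and weakly stationary noise, the minimum-variance weight can require an arbitrarily larger fault magnitude than the minimax weight, even with three samples.

## 7. Conclusion and future perspective

For IFs whose magnitude may vary as in Assumption 2, WMA charts are exactly minimax for guaranteed detection among all deterministic causal detectors. This holds for every moment class and every horizon, because every acceptance region of such a class contains a convex one.

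For weakly stationary noise and long horizons, constant weights suffice, and they minimize the $L^1$ criterion (9). For scalar noise with a flat spectrum, equal weights are within a constant of the optimum for each fixed moment order $r>2$. With only two moments, equal and exponential weights lose at least a logarithmic factor.

Further work includes the exact limit for constant faults with unrestricted memory, a closed form of $\kappa_r$ for $r>2$, and the effect of estimating $\Phi$ from data.
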